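# The Metric Distortion of Large Random Elections: When Maximal Lotteries Attain the Optimum 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** No randomized voting rule has a worst-case metric distortion below 2.11, and the classical C2 maximal lottery (C2ML) rules only guarantee 3. We show that C2ML rules attain the optimal value 2 in two broad classes of random elections when the numbers $n$ of voters and $m$ of alternatives grow. The metric is always the worst one consistent with the reported profile.

Firstly, we give a smoothed analysis in which arbitrary costs in $[0,1]$ are perturbed by Gaussian noise of standard deviation $\sigma$, and $n/m\to\infty$. The smoothed distortion of C2ML rules drops from 3 to 2 at the sharp threshold $\sigma=1/\sqrt{2\ln m}$, and no rule does better. For vanishing noise above this threshold, the optimum is $5/2$ for majoritarian rules and 3 for tops-only and for deterministic rules.

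Secondly, we draw voters and alternatives from a log-concave density in Euclidean space. If this density is centrally symmetric, or if its effective dimension exceeds an absolute constant, the distortion of C2ML rules tends to 2, which is the limit for the best lottery of the sampled profile. In the symmetric case, the main rules designed to break the worst-case barrier of 3 are strictly worse.

## 1 Introduction

A group that has to agree on one of several alternatives typically collects a ranking from each member and applies a voting rule. Metric distortion measures how much is lost by eliciting only rankings (Anshelevich et al., 2018). Voters and alternatives lie in an unknown metric space, and the expected social cost of the outcome is compared with the optimum in the worst metric that agrees with the rankings.

For randomized social choice functions (RSCFs), Goel et al. (2017) conjectured that a distortion of 2 is always achievable. This is false (Charikar and Ramakrishnan, 2022; Pulyassary and Swamy, 2021), and the optimum is now known to lie between 2.1126 and 2.1248 (Cai et al., 2026). The rules that approach it were tuned for this purpose. Established rules look much worse: C2 maximal lottery (C2ML) rules have distortion 3 (Charikar et al., 2024), and C1 maximal lottery (C1ML) rules have distortion 4 (Frank and Lederer, 2024).

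Frank and Lederer asked whether this gap persists on typical profiles. In their experiments with up to 15 alternatives, maximal lotteries were often only slightly behind the tailored rules, and they tended to improve as alternatives were added. Their theoretical explanation is confined to impartial culture, where all reasonable rules perform almost identically. It thus remained open which rules are best on random profiles that have structure.

**Our Contribution.** We answer this question for large noisy elections and for two classes of large spatial elections. In all of them, the optimal distortion is 2 and C2ML rules attain it.

Firstly, we determine the smoothed metric distortion. An adversary fixes costs in $[0,1]$, Gaussian noise of standard deviation $\sigma$ is added, and the adversary then picks a metric consistent with the resulting rankings. Let $m\to\infty$ and $n/m\to\infty$. If $\sigma$ exceeds $1/\sqrt{2\ln m}$ by any constant factor, the distortion of *every* lottery is asymptotically determined by its worst pairwise defeat (Theorem 1). It follows that C2ML rules have smoothed distortion 2, so the conjecture of Goel et al. holds in the smoothed sense. Below the threshold, their smoothed distortion is 3. We also find the optimum for each class of rules in Table 1 (Theorem 2), and we treat the normalized Mallows model (Corollary 1).

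Secondly, we study spatial elections without noise, where voters are drawn from a log-concave density. Here every lottery has distortion at least $2-o(1)$. If the density is centrally symmetric, C1ML and C2ML rules match this bound in every dimension. This covers all Euclidean models in the experiments of Frank and Lederer. If the effective dimension exceeds an absolute constant, C2ML rules match the bound without any symmetry (Theorem 3). No relation between $n$ and $m$ is required.

Finally, we show that in symmetric spatial elections the tailored rules stay bounded away from 2 (Theorem 4). This includes the CRWW rules of Charikar et al. (2024), which usually won the experiments, and the rule of Cai et al. (2026). The order observed for few alternatives is therefore eventually reversed.

| | RSCF, worst case | RSCF, smoothed | SCF, worst case | SCF, smoothed |
|---|---|---|---|---|
| All | $[2.1126,\,2.1248]$ | **2** | 3 | **3** |
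| Tops-only | 3 | **3** | $\infty$ | **3** |
| Pairwise | 3 | **2** | $>3$ | **3** |
| Majoritarian | 4 | **5/2** | 5 | **3** |

*Table 1: Optimal distortion in each class of randomized (RSCF) and deterministic (SCF) rules. The bold values are proved here, for $m\to\infty$, $n/m\to\infty$, and $\sigma\to0$ with $\sigma\ge(1+\gamma)/\sqrt{2\ln m}$ for a fixed $\gamma>0$. For the other values, see Frank and Lederer (2024), Charikar et al. (2025), and Cai et al. (2026).*

**Related Work.** The closest result is due to Frank and Lederer (2024), whose notion of expected distortion we adopt. For impartial culture with $m$ fixed and $n\to\infty$, they place every rule of bounded distortion between $2$ and $2+\frac1{m-1}$.

The worst-case barrier of 3 was broken by Charikar et al. (2024). Their bound was improved by Frank (2026) and, independently, Ye (see Cai et al., 2026), and then by Shah (2026) and Cai et al. (2026). We rely on the biased metrics of Charikar and Ramakrishnan (2022) and on the certificate that Charikar et al. (2024) derived from them.

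Other probabilistic analyses keep the true costs as the benchmark. This applies to randomly drawn candidates (Cheng et al., 2018), to random utilities (Gonczarowski et al., 2023; Caragiannis and Fehrs, 2024), and to probabilistic voting (Goyal and Sarmasarkar, 2024; Alipour and Goyal, 2026). We instead evaluate the perturbed input itself, as in the smoothed analysis of Spielman and Teng (2004). Smoothed versions of voting axioms were studied by Xia (2020) and Flanigan et al. (2023). Our use of Grünbaum's inequality for log-concave electorates follows Caplin and Nalebuff (1991).

## 2 Model

A *profile* $R$ consists of strict rankings $\succ_v$ of a set $X$ of $m$ alternatives, one for each of $n$ voters. We write $x\succeq_v y$ if $x\succ_v y$ or $x=y$, and we write $Z^c=X\setminus Z$.

Let $s(x\succ y)$ be the fraction of voters who prefer $x$ to $y$. For a set $Z$, the fractions $s(Z\succ y)$ and $s(x\succ Z)$ require the comparison to hold for every member of $Z$. In particular, $s(Z\succ y)=0$ if $y\in Z$. We let $\bar s(x,y)=s(x\succ y)$ for $x\ne y$ and $\bar s(x,x)=\frac12$. The fraction of voters whose favorite lies in $Z$ is $\mathrm{top}(Z)$. The *majority relation* is defined by $x\succsim_R y$ iff $\bar s(x,y)\ge\frac12$, and $\succ_R$ is its strict part.

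### 2.1 Randomized Social Choice Functions

A *lottery* $p$ is a probability distribution on $X$, and we extend $s(x\succ\cdot)$ and $\bar s(x,\cdot)$ linearly to lotteries. An *RSCF* maps each profile to a lottery. It is an *SCF* if it never randomizes. It is *tops-only*, *pairwise*, or *majoritarian* if it depends only on the voters' favorites, on the pairwise supports, or on $\succsim_R$, respectively.

The *worst defeat* of a lottery is
$$\mathrm{def}(p)=\max_{x\in X}s(x\succ p).$$

**C2ML rules.** A lottery $p$ is *C2 maximal* if $\bar s(x,p)\le\frac12$ for all $x$ (Fishburn, 1984). Since $\sum_xp(x)\bar s(x,p)=\frac12$, equality holds whenever $p(x)>0$. Clearly, $\mathrm{def}(p)\le\frac12$. A C2ML rule always returns such a lottery.

**C1ML rules.** A lottery $p$ is *C1 maximal* if $p(\{y:x\succ_Ry\})\le p(\{y:y\succ_Rx\})$ for all $x$. The left side is then at most $\frac12$, so $\mathrm{def}(p)\le\frac34$. Every alternative in the support reaches every other alternative in at most two steps of $\succsim_R$ (Dutta and Laslier, 1999). A C1ML rule is a majoritarian RSCF that always returns such a lottery.

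**Uniform random dictatorship.** This rule selects $x$ with probability $\mathrm{top}(x)$.

**CRWW rules.** These rules mix, with fixed positive weights, a C2ML rule and the following procedure. Draw $\beta$ from a fixed positive density on an interval $(\frac12,B)$ with $B\approx0.876$, delete all $\beta$-covered alternatives, and run the uniform random dictatorship. We only need that a $\beta$-covered alternative $y$ satisfies $s(x\succ y)\ge\beta$ for some $x$.

**Mixed Integrated Veto.** This rule has distortion $5/2$ (Frank, 2026). It is the equal mixture of a C2ML rule and the following procedure. Each $x$ starts with score $\mathrm{top}(x)$. For one unit of time, each voter lowers the score of her worst alternative with positive score at rate $1/n$. An alternative is chosen with probability twice the integral of its score.

**Stable lotteries.** Let $g:[0,1]\to[0,1]$ be continuous and non-decreasing with $g(0)=0$ and $g(1)=1$. We only need that a *$g$-stable lottery* $p$ satisfies
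$$\frac1n\sum_v g\big(p(\{y:x\succ_vy\})\big)\le\int_0^1g\qquad\text{for all }x\in X\tag{1}$$
(Cai et al., 2026, Theorem 4). We call $g$ *tailored* if $\int_0^1 g<\frac12$. If $g$ is not tailored, a degenerate lottery is $g$-stable for two opposed voters and two alternatives, and it has distortion 3. Hence the rules of Shah (2026) and Cai et al. (2026) use tailored functions.

### 2.2 Metric Distortion

A pseudometric $d$ on voters and alternatives is *consistent* with $R$ if $x\succ_vy$ implies $d(v,x)\le d(v,y)$. The social cost of $x$ is $sc(x)=\frac1n\sum_vd(v,x)$, and it extends linearly to lotteries. We define
$$\mathrm{dist}(p,R)=\sup_{d\text{ consistent with }R}\frac{sc(p)}{\min_xsc(x)},$$
where $0/0=1$ and $z/0=\infty$ for $z>0$. Note that $\mathrm{dist}(p,R)$ is at most the largest distortion of an alternative in the support of $p$. The supremum of $\mathrm{dist}(f(R),R)$ over all profiles with $m$ alternatives is $\mathrm{dist}_m(f)$. It is at most 3 for C2ML rules and at most 4 for C1ML rules.

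We write "w.h.p." for "with probability tending to 1". In statements about random profiles, $o(1)$ denotes a quantity that tends to 0 in probability, uniformly over the lotteries, alternatives, and sets considered.

## 3 Distortion and Pairwise Defeats

For a lottery $p$ and $x\in Z\subsetneq X$, define
$$N(p,Z)=\sum_yp(y)\,s(Z\succ y),\qquad D(x,Z)=1-s(x\succ Z^c).$$
We will often use that $N(p,Z)\le\mathrm{def}(p)$ and $D(x,Z)\ge1-\mathrm{top}(Z)$.

In the next proposition, Claim (1) uses a metric of Charikar and Ramakrishnan (2022). For $\varepsilon=0$, Claim (2) is the certificate of Charikar et al. (2024). The additional term allows us to absorb sampling errors.

**Proposition 1.** *The following claims hold for all profiles $R$ and lotteries $p$.*

1. *$\mathrm{dist}(p,R)\ge1+2\,\mathrm{def}(p)$. Moreover, $\mathrm{dist}(p,R)\ge1+\frac{2s(x\succ p)}{1-\mathrm{top}(x)}$ whenever $\mathrm{top}(x)<1$.*
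2. *Let $\alpha\ge0$ and $0\le\varepsilon<1$. If $N(p,Z)\le\alpha D(x,Z)+\varepsilon\,p(Z^c)$ for all $x\in Z\subsetneq X$, then $\mathrm{dist}(p,R)\le\frac{1+2\alpha+\varepsilon}{1-\varepsilon}$.*

*Proof.* **Claim (1):** Fix $x$. A voter who top-ranks $x$ has distance 0 to $x$ and distance 2 to all other alternatives. Any other voter $v$ has distance 1 to $y$ if $y\succeq_vx$, and distance 3 otherwise. Distinct alternatives $y,z$ satisfy $|d(v,y)-d(v,z)|\le2\le d(v',y)+d(v',z)$ for all voters $v,v'$. Taking shortest paths thus extends $d$ to a consistent metric. Both bounds follow from $sc(x)=1-\mathrm{top}(x)$ and $sc(p)-sc(x)=2s(x\succ p)$.

**Claim (2):** Fix a consistent metric with optimal alternative $x$, and let $Z_\tau=\{z:d(x,z)\le\tau\}$ for $\tau\ge0$.

If $y\succeq_vz$, then $d(v,y)-d(v,x)\le d(x,z)$. The least value of $d(x,z)$ over all such $z$ is the measure of the set of $\tau$ for which $v$ prefers all of $Z_\tau$ to $y$. Hence
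$$sc(p)-sc(x)\le\int_0^\infty N(p,Z_\tau)\,d\tau,$$
where levels with $Z_\tau=X$ contribute zero here and below.

If $z\succ_vx$, then $d(x,z)\le2d(v,x)$. Therefore $\int D(x,Z_\tau)\,d\tau\le2sc(x)$. Finally, $\int p(Z_\tau^c)\,d\tau=\sum_yp(y)d(x,y)\le sc(p)+sc(x)$. Together, these bounds give $sc(p)-sc(x)\le2\alpha\,sc(x)+\varepsilon(sc(p)+sc(x))$, which is the claim. ∎

By Claim (1), a lottery with distortion $2+\varepsilon$ has a worst defeat of at most $\frac12+\frac\varepsilon2$. In this sense, only nearly maximal lotteries can approach distortion 2. The next two sections show when maximality is also sufficient.

## 4 Smoothed Analysis

An adversary chooses costs $c_v(x)\in[0,1]$. Voter $v$ ranks the alternatives by increasing $c_v(x)+\sigma\xi_{v,x}$, where the $\xi_{v,x}$ are independent standard Gaussians. The *smoothed distortion* of an RSCF is
$$\mathrm{sd}(f)=\sup_c\ \mathbb E\big[\mathrm{dist}(f(R),R)\big].$$
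We let $m\to\infty$, with $n$ and $\sigma$ depending on $m$, and consider two regimes.

- **Regime A:** $n/m\to\infty$ and $\sigma\ge(1+\gamma)/\sqrt{2\ln m}$ for a fixed $\gamma>0$.
- **Regime B:** $n/\ln m\to\infty$ and $\sigma>0$ is constant.

We first isolate the relevant effect of the noise. Call a profile *$(k,\varepsilon)$-mixed* if $m\ge2k$ and both $s(x\succ S)\le\varepsilon$ and $s(S\succ x)\le\varepsilon$ hold for all sets $S$ of size $k$ and all $x\notin S$.

**Proposition 2.** *If $R$ is $(k,\varepsilon)$-mixed and $\varepsilon\le\frac14$, then $\mathrm{dist}(p,R)\le1+2\,\mathrm{def}(p)+10\varepsilon$ for every lottery $p$.*

*Proof.* Let $x\in Z\subsetneq X$. If $|Z|\ge k$, then $N(p,Z)\le\varepsilon\,p(Z^c)$. Otherwise $|Z^c|\ge k$, so $D(x,Z)\ge1-\varepsilon$, while $N(p,Z)\le\mathrm{def}(p)$. Proposition 1 thus applies with $\alpha=\mathrm{def}(p)/(1-\varepsilon)$. Its bound exceeds $1+2\,\mathrm{def}(p)$ by at most $\frac{2\varepsilon}{1-\varepsilon}+\frac{4\varepsilon}{(1-\varepsilon)^2}\le10\varepsilon$. ∎

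**Theorem 1.** *Fix $\varepsilon>0$ and assume Regime A or B. With probability $1-e^{-\Omega(n)}$, uniformly in the costs, every lottery $p$ satisfies*
$$1+2\,\mathrm{def}(p)\le\mathrm{dist}(p,R)\le1+2\,\mathrm{def}(p)+\varepsilon.$$

*Proof.* By Propositions 1 and 2, it suffices to show for each fixed $\varepsilon>0$ that $R$ is $(k,\varepsilon)$-mixed for some $k$ with the stated probability. Let $|S|=k$ and $x\notin S$. The probability that a given voter ranks $x$ above all of $S$ is at most
$$\pi_k=\mathbb P\big[\xi_0-1/\sigma<\min(\xi_1,\dots,\xi_k)\big]$$
for independent standard Gaussians $\xi_i$. By symmetry, the same bound holds for ranking $x$ below all of $S$.

In Regime A, let $k=\lfloor m/2\rfloor$. The minimum is $-(1+o(1))\sqrt{2\ln m}$, whereas $1/\sigma\le\sqrt{2\ln m}/(1+\gamma)$. Hence $\pi_k\to0$. In Regime B, a large constant $k$ makes $\pi_k$ as small as we wish. We may thus assume that $\pi_k\le\varepsilon/2$.

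By Hoeffding's inequality, each condition in the definition of mixedness fails with probability at most $e^{-\varepsilon^2n/2}$. There are at most $2m2^m$ conditions in Regime A and at most $2m^{k+1}$ in Regime B. Both numbers are $e^{o(n)}$, so a union bound completes the proof. ∎

Theorem 1 reduces the smoothed distortion to a question about pairwise comparisons, which we can answer exactly for all classes in Table 1.

**Theorem 2.** *The following claims are true.*

1. *In Regimes A and B, $\mathrm{sd}(f)\to2$ for every C2ML rule, and $\liminf\mathrm{sd}(f)\ge2$ for every RSCF.*
2. *If $n,m\to\infty$ and $\sigma\le(1-\gamma)/\sqrt{2\ln m}$ for a fixed $\gamma\in(0,1)$, then $\mathrm{sd}(f)\to3$ for every C2ML rule.*
3. *In Regime A with $\sigma\to0$, $\mathrm{sd}(f)\to\frac52$ for every C1ML rule, and $\liminf\mathrm{sd}(f)\ge\frac52$ for every majoritarian RSCF.*
4. *In Regime A with $\sigma\to0$, $\liminf\mathrm{sd}(f)\ge3$ for every SCF and every tops-only RSCF. Moreover, $\limsup\mathrm{sd}(f)\le3$ for every RSCF with $\mathrm{dist}_m(f)=O(m)$.*

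*Proof.* We prove the upper bounds and Claim (1) here. The remaining lower bounds are proved in Appendix A.

**Upper bounds:** The worst defeat is at most $\frac12$ for C2ML rules, at most $\frac34$ for C1ML rules, and at most 1 in general. Theorem 1 turns these values into the bounds $2$, $\frac52$, and $3$. Its exceptional event contributes at most $e^{-\Omega(n)}\mathrm{dist}_m(f)=o(1)$. The upper bound in Claim (2) holds for every profile.

**Claim (1), lower bound:** Let all costs be 0. By Hoeffding's inequality, $s(x\succ y)=\frac12+o(1)$ for all $x\ne y$. Every lottery $p$ has an alternative $x$ with $p(x)\le1/m$, so $\mathrm{def}(p)\ge\frac12-o(1)$. Now apply Proposition 1. ∎

The upper bound in Claim (4) applies to the uniform random dictatorship, to plurality, and to Copeland's rule, whose distortions are at most $3$, $2m-1$, and $5$ (Anshelevich and Postl, 2017; Anshelevich et al., 2018). This yields all bold entries of Table 1.

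Proposition 2 also applies to the Mallows model. There, each voter independently draws a ranking with probability proportional to $\rho^j$, where $\rho\in(0,1]$ and $j$ is the swap distance to $x_1\succ\dots\succ x_m$. In the normalized model (Boehmer et al., 2023), $\rho$ is chosen so that the expected swap distance is $\phi\,m(m-1)/4$. The case $\phi=1$ is impartial culture.

**Corollary 1.** *Fix $\phi\in(0,1]$, and let $m\to\infty$ and $n/\ln m\to\infty$. In the normalized Mallows model, every lottery has distortion at least $2-o(1)$, and every C2 maximal lottery has distortion $2+o(1)$. Under impartial culture, every lottery has distortion $2+o(1)$.*

The proof is given in Appendix A.

## 5 Average-case Analysis of Spatial Elections

Let $\mu$ be a distribution on $\mathbb R^t$ with a log-concave density. Let $\nu$ be a distribution with a density whose support is convex and contains the support of $\mu$; for instance, $\nu=\mu$. We draw $n$ voters from $\mu$ and $m$ alternatives from $\nu$, all independently, and voters rank alternatives by Euclidean distance. The distortion still refers to *all* consistent metrics. We fix $\mu$ and $\nu$ and let $n,m\to\infty$ at arbitrary rates.

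If $\lambda_1\ge\dots\ge\lambda_t$ are the eigenvalues of the covariance matrix of $\mu$, its *effective dimension* is $\max_kk\lambda_k/\lambda_1$. It equals $t$ when the covariance matrix is a multiple of the identity.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following claims are true.*

1. *Every lottery has distortion at least $2-o(1)$.*
2. *If $\mu$ is centrally symmetric, every C1 or C2 maximal lottery has distortion $2+o(1)$.*
3. *If $\mu$ has effective dimension at least $C_0$, every C2 maximal lottery has distortion $2+o(1)$.*

Since C1ML and C2ML rules have bounded distortion, their expected distortion tends to 2 in the respective cases. The proof uses four standard facts.

- **(F1)** Uniformly over all intersections of at most three half-spaces and over all balls, the fraction of voters in the set is its $\mu$-measure plus $o(1)$. This is the Vapnik–Chervonenkis theorem.
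- **(F2)** Every point of a fixed compact subset of the support of $\nu$ has an alternative within distance $o(1)$. Hence all but an $o(1)$ fraction of the voters are within distance $o(1)$ of their favorite.
- **(F3)** The marginal of $\mu$ along any unit vector is log-concave, and its density is bounded by a constant $M=M(\mu)$.
- **(F4)** The points closer to $x$ than to $y$ form the half-space $\{w:\langle w,u\rangle>\theta\}$, where $u=\frac{x-y}{|x-y|}$ and $\theta=\frac{|x|^2-|y|^2}{2|x-y|}$. We have $\theta\le|x|$, and $\theta\le-\frac12(|y|-|x|)$ if $|y|\ge|x|$.

*Proof of Theorem 3.* Claims (1) and (3) are proved in Appendix B. We prove the upper bound in Claim (2) here, with the center of $\mu$ as the origin.

For $r>0$, let $\kappa(r)=\inf_{|u|=1}\mu(0<\langle w,u\rangle<r)$. This is positive because the density is bounded away from zero near the origin. By (F1), (F3), and (F4), all distinct alternatives $x,y$ satisfy
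$$s(x\succ y)\ge\tfrac12-M|x|-o(1),\tag{2}$$
$$s(x\succ y)\ge\tfrac12+\kappa(r)-o(1)\qquad\text{if }|y|\ge|x|+2r.\tag{3}$$
Let $x_0$ be the alternative closest to the origin, so that $|x_0|=o(1)$.

**Step 1: The support of a maximal lottery lies within distance $o(1)$ of the origin.** Fix $r>0$. By (3), w.h.p. $y\succsim_Rz$ implies $|y|<|z|+2r$. An alternative in the support of a C1 maximal lottery reaches $x_0$ in at most two steps, so its norm is at most $4r+o(1)$.

Now let $p$ be C2 maximal. By (2) and (3),
$$\tfrac12\ge\bar s(x_0,p)\ge\tfrac12+\kappa(r)\,p(\{y:|y|\ge3r\})-o(1).$$
So $p$ puts mass $1-o(1)$ on alternatives of norm less than $3r$. If $|y|\ge5r$, then (3) gives $\bar s(y,p)\le\frac12-\kappa(r)+o(1)$. Thus w.h.p. no such $y$ is in the support. As $r$ is arbitrary, Step 1 follows.

**Step 2: Alternatives $y$ with $|y|=o(1)$ have distortion at most $2+o(1)$.** Translating $\mu$ by $y$ changes it by $o(1)$ in total variation. We may therefore place both $y$ and the center of $\mu$ at the origin without affecting (F1)–(F3).

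Let $x\in Z\subsetneq X$. We will show that $s(Z\succ y)\le\frac12D(x,Z)+o(1)$, and we may assume that $s(Z\succ y)>0$. Some voter is then closer to every point of $Z$ than to the origin. Hence $Z$ lies in a half-space $\{w:\langle w,u'\rangle\ge0\}$ with $|u'|=1$.

Let $z\in Z$ have maximal norm $r$, let $u=z/r$, and define $G(a)=\mu(0<\langle w,u\rangle<a)$. The marginal along $u$ is symmetric and unimodal, so $G$ is concave on $[0,\infty)$. A voter who prefers $z$ to $y$ satisfies $\langle w,u\rangle>r/2$. This gives
$$s(Z\succ y)\le\tfrac12-G(r/2)+o(1)\le\tfrac12\big(1-G(r)\big)+o(1).$$

On the other hand, $Z$ is contained in the set
$$\{w:\langle w,u'\rangle\ge0,\ |\langle w,u\rangle|\le r\}.$$
By central symmetry, this set has half the measure of the slab $|\langle w,u\rangle|\le r$, so its measure is $G(r)$. Almost all voters are within distance $o(1)$ of their favorite. Thus (F1) and (F3) give $\mathrm{top}(Z)\le G(r)+o(1)$, and so $D(x,Z)\ge1-G(r)-o(1)$.

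This proves the desired inequality. Since $y\in Z^c$, Proposition 1 applies to the degenerate lottery on $y$ with $\alpha=\frac12$ and $\varepsilon=o(1)$. Steps 1 and 2 together prove the upper bound. ∎

We next show that the tailored rules do not share this optimality. They keep a constant probability away from the center, which makes them lose to central alternatives.

**Theorem 4.** *Let $\mu$ be centrally symmetric. Let $f$ be the uniform random dictatorship, a CRWW rule, Mixed Integrated Veto, or a rule that returns $g$-stable lotteries for a fixed tailored $g$. Then there is a constant $\eta>0$ such that w.h.p. $\mathrm{dist}(f(R),R)\ge2+\eta$.*

*Proof.* Let $p=f(R)$. The number of alternatives in any fixed neighborhood of the origin tends to infinity. So there is an alternative $x$ with $|x|=o(1)$ and $p(x)=o(1)$. For every fixed $r>0$, (2) and (3) then imply
$$\mathrm{def}(p)\ge\tfrac12+\kappa(r)\,p(\{y:|y|\ge3r\})-o(1).\tag{4}$$
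By Proposition 1, it suffices to find $r$ such that $p(\{y:|y|\ge3r\})$ is w.h.p. at least a positive constant.

**The first three rules:** Choose $r$ so small that $12Mr\le\frac1{20}$ and that the ball of radius $12r$ lies in the support of $\mu$. Let $I$ be the set of alternatives with $3r\le|y|\le12r$. By (F1) and (F2), w.h.p. $\mathrm{top}(I)\ge\eta_0$ for a constant $\eta_0>0$. This settles the uniform random dictatorship.

By (2), w.h.p. $s(x\succ y)<0.6$ for all $y\in I$ and all $x$. A CRWW rule draws some $\beta\ge0.6$ with constant probability. It then deletes no member of $I$ and selects from $I$ with probability at least $\eta_0$.

In Integrated Veto, the total score of $I$ decreases at rate at most 1. So $I$ receives probability at least $2\int_0^{\eta_0}(\eta_0-\tau)\,d\tau=\eta_0^2$.

**Stable lotteries:** Write $\int_0^1g=\frac12-2\beta$ with $\beta>0$. Choose a point $a\ne0$ in the support of $\mu$ with $\mu(|w|>|w-a|)>\frac12-\beta$. Any point close enough to the origin will do. For small $r$, the set $U=\{w:|w|-|w-a|>4r\}$ still has measure greater than $\frac12-\beta$.

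W.h.p., some alternative $x$ lies within distance $r$ of $a$, and $U$ contains a $\frac12-\beta$ fraction of the voters. These voters prefer $x$ to every alternative of norm less than $3r$. Hence (1) yields
$$g\big(p(\{y:|y|<3r\})\big)\le\frac{1/2-2\beta}{1/2-\beta}<1.$$
Since $g$ is continuous and $g(1)=1$, the mass $p(\{y:|y|<3r\})$ is bounded away from 1. ∎

**Remark 1.** Randomization is essential in Claim (3) of Theorem 3. Let $\mu=\nu$ be uniform on a regular simplex in $\mathbb R^t$, which has effective dimension $t$. Every alternative $y$ has a barycentric coordinate of at least $\frac1{t+1}$. Let $u$ be the unit vector pointing from the corresponding vertex to the center. The voters $w$ with $\langle w-y,u\rangle\ge\varepsilon$ have mass at least $1-(\frac t{t+1})^t-M\varepsilon-o(1)$, and they satisfy $|w-y-\varepsilon u|^2\le|w-y|^2-\varepsilon^2$. They therefore w.h.p. prefer to $y$ the alternative nearest to the projection of $y+\varepsilon u$ onto the simplex. By Proposition 1, every SCF has distortion at least $3-2(\frac t{t+1})^t-o(1)$. This bound tends to $3-2/e\approx2.26$ as $t$ grows.

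**Remark 2.** Log-concavity alone does not suffice for distortion 2. Let $\mu=\nu$ be the standard exponential distribution on the line. Inequality (4) remains valid with the median $\ln2$ as the origin. So a lottery with distortion $2+o(1)$ would have to concentrate at the median.

Let $x^*$ be an alternative near $\ln2-\varepsilon$. Set $h(x^*)=0$, let $h=1$ to the left of $x^*$, and let $h=2$ to its right. The distances
$$d(v,x^*)=\tfrac12\max_{y\succeq_vz}\big(h(y)-h(z)\big),\qquad d(v,y)=d(v,x^*)+\min_{z:\,y\succeq_vz}h(z)$$
extend to a consistent metric (Charikar and Ramakrishnan, 2022, Proposition 5.1). We have $d(v,x^*)\le\frac12$ for voters left of $x^*$ and $d(v,x^*)\le1$ for all others. For $y$ right of $x^*$, the difference $d(v,y)-d(v,x^*)$ is at least 1 for voters left of $x^*$, and it is 2 for voters left of $x^*/2$. As $\varepsilon\to0$, the distortion of a concentrated lottery is thus at least $1+(\frac32-\frac1{\sqrt2})/\frac34>2.05$. Hence no rule attains 2 in this model.

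## 6 Conclusion

We have shown that C2ML rules attain the optimal metric distortion of 2 in large elections with slight noise, in the normalized Mallows model, and in log-concave spatial elections that are centrally symmetric or of high effective dimension. In symmetric spatial elections, the tailored rules of Theorem 4 are strictly worse. So in these models, choosing maximal lotteries for their axiomatic properties costs asymptotically nothing in terms of distortion.

Our results are asymptotic, and we have not determined how many alternatives are needed before maximal lotteries overtake the tailored rules. We have also not analyzed the urn model, or the randomized Plurality-Veto rule in spatial elections. Finally, it remains open whether C2ML rules attain distortion 2 for every log-concave electorate when the alternatives are dense in all of $\mathbb R^t$.

## A Proofs from Section 4

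*Proof of the remaining lower bounds in Theorem 2.*

**Claim (2):** Fix a small $\varepsilon>0$ and two alternatives $a,b$. A $\frac12+\varepsilon$ fraction of the voters (rounded) has cost 0 for $a$, and the other voters have cost 0 for $b$. All remaining costs are 1. Since $1/\sigma\ge\sqrt{2\ln m}/(1-\gamma)$, each voter top-ranks her alternative of cost 0 with probability $1-o(1)$.

So w.h.p. $\mathrm{top}(a)>\frac12$ and $\mathrm{top}(b)\ge\frac12-2\varepsilon$. The only C2 maximal lottery then selects $a$. By Proposition 1, its distortion is at least $1+2\frac{1-4\varepsilon}{1+4\varepsilon}$, and we let $\varepsilon\to0$.

For Claims (3) and (4), note that Hoeffding's inequality puts all values $s(x\succ y)$ within $o(1)$ of their expectations. We *embed* a fixed profile on a set $K$ of $k$ alternatives as follows. The $n$ voters are assigned its rankings in the right proportions, up to rounding. A voter has cost $(j-1)/k$ for her $j$-th alternative in $K$ and cost 1 for all alternatives outside $K$. Because $\sigma\to0$, the noise changes every $s(x\succ y)$ with $x\in K$ by only $o(1)$.

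**Claim (3):** We adapt the cyclic tournament argument of Frank and Lederer (2024). Fix an odd $k\ge3$, a rational $\varepsilon\in(0,1)$, and a tournament $T$ on $K$ in which every alternative beats exactly $(k-1)/2$ others.

For $x\in K$, let $A$ be the set of alternatives that beat $x$, and let $B$ be the set of alternatives that $x$ beats. The profile $Q_x$ has three parts.

- A $\frac{1-\varepsilon}2$ fraction reports $x\succ B\succ A$, with fixed orders inside $A$ and $B$.
- A $\frac{1-\varepsilon}2$ fraction reports $A\succ x\succ B$, with these inner orders reversed.
- An $\varepsilon$ fraction forms a profile with majority relation $T$ (McGarvey, 1953).

The first two parts cancel on all pairs except those between $x$ and $B$. So $Q_x$ has majority relation $T$.

Embed all $k$ profiles $Q_x$, using the same noise. W.h.p., in each of them the majority relation on $K$ is $T$, and $K$ beats all other alternatives. Outside $K$, the relation depends only on the noise. A majoritarian RSCF thus w.h.p. returns the same lottery $p$ in all $k$ instances.

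In the instance for $x$, we have $s(x\succ y)\ge1-\varepsilon-o(1)$ if $y\in B$ or $y\notin K$. We also have $s(x\succ y)\ge\frac{1-\varepsilon}2-o(1)$ if $y\in A$. The average of $s(x\succ p)$ over the $k$ instances is hence at least $\frac34(1-\varepsilon)(1-\frac1k)-o(1)$. By Proposition 1, one instance has expected distortion at least $1+\frac32(1-\varepsilon)(1-\frac1k)-o(1)$. Let $\varepsilon\to0$ and $k\to\infty$.

**Claim (4), SCFs:** Embed the profile consisting of the $k$ cyclic shifts of one ranking. Every alternative $y\in X$ then has an opponent $x$ with $s(x\succ y)\ge1-\frac1k-o(1)$. Apply Proposition 1 and let $k\to\infty$.

**Claim (4), tops-only RSCFs:** We choose the costs at random, which can only lower the supremum. Fix $\varepsilon\in(0,1)$, let $j=\lceil\varepsilon m\rceil$, and draw $x\in X$ uniformly. Each voter has cost $a$ for $x$. She has cost 0 for an independent uniformly random set of $j$ other alternatives, and cost 1 for the rest.

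Let $\theta(a)$ be the probability that a voter top-ranks $x$. This function is continuous, and $\theta(0)\ge1/m$. Let $\varphi$ be the Gaussian density and $h=1/(2\sigma)$. Since $\varphi(\tau-h)\le e^{-h^2/2}\varphi(\tau)$ for $\tau\le0$, we obtain
$$\theta(\tfrac12)\le\int\varphi(\tau-h)\,\mathbb P[\min(\xi_1,\dots,\xi_j)>\tau]\,d\tau\le\frac{e^{-h^2/2}}{j+1}+2^{-j}.$$
As $h\to\infty$, this is less than $1/m$ for large $m$. So we can choose $a\in[0,\frac12]$ with $\theta(a)=1/m$.

By symmetry, the voters' favorites are now independent and uniform, whichever $x$ was drawn. A tops-only RSCF therefore gives $x$ expected probability $1/m$. However, $s(x\succ y)\ge1-\varepsilon-o(1)$ for all $y\ne x$. Proposition 1 shows that the expected distortion is at least $3-2\varepsilon-o(1)$. ∎

*Proof of Corollary 1.* The swap distance is a sum of $m$ truncated geometric variables, each with mean at most $\rho/(1-\rho)$. Hence $(1-\rho)/\rho\le4/(\phi(m-1))$, which implies $\rho^{-2m}\le C:=e^{16/\phi}$.

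Exchanging two alternatives in a ranking changes its swap distance by at most $2m$, and thus its probability by a factor of at most $C$. So a given alternative is first, or last, among $k+1$ given alternatives with probability at most $C/(k+1)$. As in Theorem 1, for each $\varepsilon>0$ the profile is w.h.p. $(k,\varepsilon)$-mixed for a constant $k$. Proposition 2 gives both upper bounds, because under impartial culture all lotteries have $\mathrm{def}(p)\le\frac12+o(1)$.

For the lower bound, let $i<j$. In a ranking with $x_j$ above $x_i$, exchanging the two lowers the swap distance by between 1 and $2(j-i)$. So a voter prefers $x_i$ to $x_j$ with probability at least $\frac12$, and she prefers $x_j$ to $x_i$ with probability at least $\frac12\rho^{2j}$. For $j\le\sqrt m$, the latter bound is $\frac12-o(1)$. Each of the first $\lfloor\sqrt m\rfloor$ alternatives $x$ thus satisfies $s(x\succ y)\ge\frac12-o(1)$ for all $y\ne x$. One of them has $p(x)=o(1)$, so $\mathrm{def}(p)\ge\frac12-o(1)$ for every lottery $p$. ∎

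## B Proofs from Section 5

*Proof of Claim (1) of Theorem 3.* We challenge a lottery $p$ with a slightly perturbed copy of itself. Fix $\varepsilon>0$ and a compact convex set $K$ in the interior of the support of $\mu$ with $\mu(K)\ge1-\varepsilon$. Let $\delta\in(0,1)$ be so small that the $\delta$-neighborhood of $K$ lies in this support. W.h.p., every point of that neighborhood has an alternative within distance $\delta^2$.

Draw $y$ and $y'$ from $p$, and draw $\xi$ uniformly from the unit ball, all independently. Let $a$ be the projection of $y'$ onto $K$, and let $x$ be the alternative nearest to $a+\delta\xi$.

Consider a voter $w\in K$. Let $\zeta=\langle\xi,u\rangle$, where $u$ is the unit vector in direction $a-w$ (or any unit vector if $a=w$). The projection satisfies $|a-w|\le|y'-w|$. So if $|a-w|\ge\sqrt\delta$, then
$$|x-w|\le|a-w|+\delta\zeta+\frac{\delta^2}{2|a-w|}+\delta^2\le|y'-w|+\delta\zeta+2\delta^{3/2}.$$

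The variable $\zeta$ is independent of $(y,y')$ and symmetric, and its density is bounded in terms of $t$. Hence $|y-w|-|y'-w|-\delta\zeta$ is symmetric with density $O(1/\delta)$. It exceeds $2\delta^{3/2}$ with probability $\frac12-O(\sqrt\delta)$. In that event, $w$ prefers $x$ to $y$ unless $|a-w|<\sqrt\delta$.

For each $a$, this exception concerns at most a $2M\sqrt\delta+o(1)$ fraction of the voters. As $x$ is independent of $y$, we conclude that
$$\mathrm{def}(p)\ge\mathbb E[s(x\succ y)]\ge\tfrac12-\varepsilon-O(\sqrt\delta)-o(1).$$
Let $\delta,\varepsilon\to0$ and apply Proposition 1. ∎

For Claim (3), we need two properties of C2 maximal lotteries. The first is implicit, with a better constant, in the work of Charikar et al. (2024).

**Lemma 1.** *Let $p$ be C2 maximal in an arbitrary profile.*

1. *$p(Z^c)\le3D(x,Z)$ for all $x\in Z\subsetneq X$.*
2. *If $\bar s(x,p)\ge\frac25$, then $p$ assigns probability at least $\frac15$ to the alternatives $y$ with $0.1<\bar s(x,y)<0.9$.*

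*Proof.* **Claim (1):** Assume that $q=p(Z^c)>0$, and let $D=D(x,Z)$. Define $\psi_v(z)=p(\{y:z\succ_vy\})-p(\{y:y\succ_vz\})$. The average of $\psi_v(z)$ over the voters is at most 0, and it is 0 on the support of $p$.

Draw $y$ from $p$ conditioned on $Z^c$. If $v$ prefers $x$ to all of $Z^c$, then $\psi_v(x)-\mathbb E\psi_v(y)\ge q$. Indeed, the comparisons with $Z^c$ contribute $q$ to $\psi_v(x)$ and 0 to $\mathbb E\psi_v(y)$, and $x$ does at least as well as $y$ against $Z$. For all other voters, the difference is at least $-2$. Averaging gives $0\ge(1-D)q-2D$, so $q\le3D$.

**Claim (2):** Let $A=\{y:\bar s(x,y)\le0.1\}$ and $B=\{y:\bar s(x,y)\ge0.9\}$. Write $a=p(A)$, $b=p(B)$, and $q=1-a-b$.

If $a=0$, then $0.9b\le\bar s(x,p)\le\frac12$, so $q\ge\frac49$. If $b=0$, then $\frac25\le0.1+0.8q$, so $q\ge\frac38$.

Suppose that $a,b>0$. For $y\in A$ and $y'\in B$, at least a $0.8$ fraction of the voters ranks $y\succ x\succ y'$. So the margin $s(y\succ y')-s(y'\succ y)$ is at least $0.6$. Every alternative in the support has expected margin 0 against $p$. We sum this identity over $A$ with weights $p(y)$. The margins within $A$ cancel, which leaves $0\ge a(0.6b-q)$. Summing over $B$ similarly gives $0\le b(q-0.6a)$. Thus $q\ge0.3(1-q)$, so $q\ge\frac15$. ∎

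We also use three known facts about log-concave distributions.

- **(L1)** Every half-space that contains the mean has measure at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- **(L2)** A log-concave density on $\mathbb R$ with variance at most 1 and distribution function $F$ is at least $\frac12\min(F,1-F)$ almost everywhere (Bobkov, 1999).
- **(L3)** A log-concave density on $\mathbb R^k$ with identity covariance is bounded by $C^k$ for an absolute constant $C$ (the slicing theorem; Klartag and Lehec, 2025).

*Proof of Claim (3) of Theorem 3.* We translate and scale so that $\mu$ has mean 0 and $\lambda_1=1$. Choose $k$ with $k\lambda_k\ge C_0$, which implies $k\ge C_0$. We project onto the first $k$ eigenvectors and apply (L3). This shows that every ball of radius $r$ has measure at most $(C'r/\sqrt{k\lambda_k})^k$ for an absolute constant $C'$. For large $C_0$, it follows that
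$$\mu(\text{any ball of radius }r)\le10^{-7}r^2\qquad\text{for }r\le123.\tag{5}$$
By (F4) and Chebyshev's inequality, w.h.p.
$$s(y\succ x)\le0.02\qquad\text{whenever }|y|\ge|x|+20.\tag{6}$$

Let $p$ be C2 maximal and fix $\varepsilon\in(0,1)$. We will show that w.h.p. $N(p,Z)\le(\frac12+\varepsilon)D(x,Z)$ for all $x\in Z\subsetneq X$. Proposition 1 then gives the claim.

**Step 1: The support of $p$ has norm at most 41.** Let $x_0$ be the alternative closest to the mean, so that $|x_0|=o(1)$. By (L1), (F3), and (F4), w.h.p. $\bar s(x_0,y)\ge0.36$ for all $y$. With $q=p(\{y:|y|>21\})$, inequality (6) gives
$$\tfrac12\ge\bar s(x_0,p)\ge0.36(1-q)+0.98q,$$
so $q<\frac14$. If $|y|>41$, then $\bar s(y,p)\le\frac14+0.02$ by (6). Hence $y$ is not in the support.

**Step 2: Sets with a distant member.** Suppose that $Z$ contains an alternative of norm greater than 61. By (6), $s(Z\succ y)\le0.02$ for all $y$ in the support. Lemma 1 gives $N(p,Z)\le0.02\,p(Z^c)\le0.06\,D(x,Z)$.

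**Step 3: All other sets.** Now $Z$ lies in the ball of radius 61 and has diameter $r\le122$. By (F1), (F2), and (5),
$$D(x,Z)\ge1-\mathrm{top}(Z)\ge1-10^{-7}r^2-o(1).\tag{7}$$
In particular, w.h.p. $D(x,Z)\ge0.99$. If $r<\varepsilon$, we are done because $N(p,Z)\le\frac12$. So assume that $r\ge\varepsilon$.

Let $z,z'\in Z$ have distance $r$, and let $a$ be their midpoint. Every point $w$ satisfies
$$\max(|w-z|^2,|w-z'|^2)\ge|w-a|^2+r^2/4.$$
The support of $\nu$ is convex, so (F2) provides an alternative $x'$ within distance $o(1)$ of $a$. For all but an $o(1)$ fraction of the voters $w$, we have $|w-x'|^2\le|w-a|^2+r^2/8$. If such a voter prefers all of $Z$ to $y$, then
$$|w-y|^2-|w-x'|^2\ge r^2/8.\tag{8}$$

Let $y\ne x'$ be in the support of $p$, so that $|x'-y|\le103$. Let $\{w:\langle w,u\rangle>\theta\}$ be the half-space of points closer to $x'$ than to $y$, and let $\pi$ be its measure. The left side of (8) equals $2|x'-y|(\langle w,u\rangle-\theta)$. So (8) implies $\langle w,u\rangle>\theta+h$, where $h=r^2/20000\le1$.

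Let $\Delta$ be the measure of the slab $\theta<\langle w,u\rangle\le\theta+h$. On this interval, the distribution function $F$ of the marginal satisfies $\min(F,1-F)\ge\min(\pi,1-\pi)-\Delta$. By (L2), we get $\Delta\ge\frac h2(\min(\pi,1-\pi)-\Delta)$, and hence $\Delta\ge\frac h3\min(\pi,1-\pi)$. Together with (F1), this shows
$$s(Z\succ y)\le\bar s(x',y)-\tfrac h3\min\big(\bar s(x',y),\,1-\bar s(x',y)\big)+o(1).\tag{9}$$
This inequality also holds for $y=x'$, since (8) is then impossible.

We average (9) over $p$. If $\bar s(x',p)<\frac25$, then $N(p,Z)\le\frac25+o(1)$, which is w.h.p. at most $\frac12D(x,Z)$. Otherwise, Lemma 1 shows that the minimum in (9) has expectation at least $\frac1{50}$. Using $\bar s(x',p)\le\frac12$ and (7), we obtain
$$N(p,Z)\le\tfrac12-\frac h{150}+o(1)\le\tfrac12-3\cdot10^{-7}r^2+o(1)\le\tfrac12D(x,Z)+o(1).$$
Since $D(x,Z)\ge0.99$, the required inequality holds w.h.p. in this case as well. ∎
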